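# Exact sampling from particles with signed weights: a smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** Wald's identity makes signed random importance weights positive, provided that the weight of a particle can be generated repeatedly. We determine what is possible when each particle carries one weight only. The particles are independent and lie in $[0,1]^d$, and the weights take finitely many values, at least one of them negative. The joint density of position and weight is known only to lie in a Hölder ball of order $s$, with known positive lower bounds for it and for the target. Cost is the number of particles read. For densities in the interior of this class, we show that $m$ exactly independent draws from the target can be obtained at linear cost if and only if $s>d$, and we find the best constant. For $s\le d$ the cost is $m^{d/s}$, up to logarithmic factors. The cost of the first exact draw can have moments of all orders below $s/(2s+d)$, but of no order above it. If a vanishing total variation error is tolerated, the cost is linear for $s>d/2$, with an explicit optimal constant. Otherwise its worst case is $m^{d/(2s)}$, up to logarithmic factors.

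*Keywords*: Bernoulli factory; Effective sample size; Exact simulation; Negative importance weights; Poisson estimator; Sign problem

## 1. Introduction

This paper asks how many independent draws from a distribution can be extracted from a signed weighted sample that represents it. For bounded non-negative weights the answer comes from rejection sampling: keeping each particle with probability proportional to its weight gives exact draws at linear cost, in any dimension and without smoothness. Once some weights are negative, the sample still estimates expectations but can no longer be thinned or resampled.

Fearnhead *et al.* (2010) met this difficulty in particle filtering. Their remedy is to generate further unbiased weights for the same particles until all the running sums are positive. By Wald's identity the sums are unbiased up to a common factor. Blanchet and Zhang (2020) used this device to simulate multivariate diffusions, a problem for which Blanchet *et al.* (2026) obtain finite expected cost. Jacob and Thiery (2015) showed that exactly unbiased non-negative weights are unattainable without side information. If the weights are bounded and their mean has a known positive lower bound, then a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005) restores rejection sampling.

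The Wald and Bernoulli factory constructions both need repeated weights at a prescribed position. These are often unavailable, because position and weight are joint outputs of one simulation, such as an event generator in particle physics or a randomized quantum circuit. A negative weight must then be cancelled against its neighbours. The resamplers of Andersen *et al.* (2020) and Andersen and Maier (2021) do this by averaging over cells, which smears the target. Onishi *et al.* (2026) bound the cost of approximate sampling from a signed decomposition with discrete outcomes. Robert and Stoehr (2024) simulate signed mixtures whose component densities can be evaluated.

We find the cost of exact cancellation on a continuous space, over the Hölder class defined in Section 2. The main result is a transition at $s=d$. Above it a signed sample yields exact independent draws at a constant rate, which we identify. At or below it no algorithm does so. We also find the critical moment of the wait for the first draw, and the cost of approximate sampling, for which the transition is at $s=d/2$. To our knowledge neither the transition for exact sampling nor the critical moment has been found before.

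Some parts of the answer have precedents.

- Our constant for exact sampling is a ratio of divergences. Its necessity follows from the change of measure used in sequential analysis (Lai and Robbins, 1985). Mendo (2019) gives an information bound for Bernoulli factories, and Mu *et al.* (2021) and Li and Liu (2026) compare repeated and sequential experiments through divergences. Our contribution is that, over this infinite dimensional class, the bound is attained precisely when $s>d$.
- Holtz *et al.* (2011) link the running time of a Bernoulli factory to the smoothness of a known function. Here the smoothness is that of the unknown density.
- The value $d/2$ is familiar from asymptotic equivalence (Nussbaum, 1996; Reiß, 2008), and our approximate result is in that tradition.

Section 2 states the results and Section 3 constructs the sampler. Section 4 works out the case of weights $\pm1$, and Section 5 discusses limitations. The proofs are in the appendices.

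## 2. Signed random-weight importance sampling

Let $\mathcal W$ be a finite set of real numbers that contains a negative number $w_-$. The particles $\xi_i=(X_i,W_i)$ are independent, with density $f(x,w)$ on $[0,1]^d\times\mathcal W$. Put

$$q_f(x)=\sum_w w f(x,w),\qquad v_f(x)=\sum_w w^2f(x,w),\qquad Z_f=\int q_f,\qquad \pi_f=q_f/Z_f .$$

The target is $\pi_f$, the density whose expectations are estimated by self-normalized weighted averages.

Fix $s,L,\kappa>0$ and let $r=\lceil s\rceil-1$. The Hölder norm $\|\cdot\|_s$ is the sum of the suprema of the absolute partial derivatives of order at most $r$ and of the $(s-r)$-Hölder constants of those of order $r$. Let $\Theta$ be the set of probability densities $f$ with

$$\max_w\|f(\cdot,w)\|_s\le L,\qquad \min f\ge\kappa,\qquad \min q_f\ge\kappa .$$

We call $f$ *interior* if all three inequalities are strict, and we assume that such an $f$ exists. The set $\Theta$ is compact in the supremum norm $\|\cdot\|$. An algorithm knows $\Theta$ but not $f$. In particular it does not know the density of $X_i$.

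An *exact sampler* reads the particles in order, may use auxiliary randomness, and announces points $Y_1,Y_2,\ldots$ at stopping times $N_1\le N_2\le\cdots$. For every $f\in\Theta$, these times must be almost surely finite and the $Y_m$ must be independent with density $\pi_f$. The sampler has *linear cost* at $f$ if $P_f(N_m\le tm)\to1$ for some constant $t$.

Write $\mathrm{KL}(f,g)=\int f\log(f/g)$ and define

$$c_0(f)=\max_x\frac{v_f(x)}{Z_f\,q_f(x)},\qquad c(f)=\max\left\{c_0(f),\ \sup_{g\in\Theta,\ g\ne f}\frac{\mathrm{KL}(\pi_f,\pi_g)}{\mathrm{KL}(f,g)}\right\}. \tag{1}$$

The supremum is finite, because its numerator is at most, and its denominator at least, a constant times $\int(f-g)^2$. If $W$ were a positive function of $X$, the formula for $c_0$ would give $\max W/E(W)$, the cost of rejection sampling.

**Theorem 1.** Let $a=2+6d/s$.

(a) If $s>d$, there is an exact sampler such that $\limsup N_m/m\le c(f)$ almost surely, for every $f\in\Theta$.

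(b) If $s\le d$, there is an exact sampler such that $N_m=O(m^{d/s}\log^a m)$ almost surely, for every $f\in\Theta$.

(c) Let $s$ be arbitrary and $f$ interior. Every exact sampler has $\liminf N_m/m\ge c(f)$ almost surely. Moreover there is $\gamma>0$ such that every exact sampler satisfies

$$P_f(N_m\le n)\le\exp(-\gamma m n^{-s/d}),\qquad n\ge m\ge1. \tag{2}$$

Consider an interior $f$. For $s>d$ the sampler in part (a) has $N_m/m\to c(f)$, which is optimal. For $s\le d$ inequality (2) excludes linear cost. For $s<d$ it also gives, by the Borel–Cantelli lemma, $N_m\ge\{\gamma m/(2\log m)\}^{d/s}$ for all large $m$, almost surely.

The lower bound has a simple source. Adding a little negative mass near the announced points lowers their joint target density. If the affected region is too small for this mass to be seen in the data, then the sampler cannot respond.

The next result shows why theorem 1 cannot be stated in terms of expected cost.

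**Theorem 2.** There is an exact sampler with $\sup_{f\in\Theta}E_f(N_1^p)<\infty$ for all $0<p<s/(2s+d)$. Every exact sampler has $E_f(N_1^p)=\infty$ for every interior $f$ and every $p>s/(2s+d)$.

The critical order is the exponent of the minimax rate in density estimation, and it is always below $\tfrac12$. The sampler of theorem 2 can supply the first draw and that of theorem 1 the rest, so the two optimal behaviours are compatible.

An *approximate sampler* specifies, for each $m$, a stopping time $N_m$ and $m$ points known at that time. We require the total variation distance between their joint law and $\pi_f^{\otimes m}$ to tend to 0 uniformly over $\Theta$.

**Theorem 3.**

(a) If $s>d/2$, there is an approximate sampler with $P_f\{N_m\le(c_0(f)+\varepsilon)m\}\to1$ for all $f\in\Theta$ and $\varepsilon>0$.

(b) If $s\le d/2$, there is one for which $N_m$ has a deterministic bound of order $m^{d/(2s)}\log^a m$.

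(c) If an approximate sampler has $P_f(N_m\le tm)\to1$ at an interior $f$, then $t\ge c_0(f)$.

(d) If $s<d/2$, there is $\gamma>0$ with the following property. If an approximate sampler has $N_m\le n_m$ for deterministic $n_m$, then $n_m\ge\gamma m^{d/(2s)}$ for all large $m$.

The orders of growth in the upper bounds extend to real weights with a known bound $|W|\le B$. Replace $W$ by a random sign with conditional mean $W/(2B)$. If $X$ has density $p$, and $q(x)=p(x)E(W\mid X=x)$, then the new density is $\{p\pm q/(2B)\}/2$ and the target is unchanged. This density lies in a known class $\Theta$ whenever $p$ and $q$ have known Hölder bounds and known positive lower bounds.

## 3. Construction of the sampler

Draws are produced in blocks of size $m$. A first attempt reads a fixed number of particles and either returns $m$ points or fails. We arrange that its output density lies below $\pi_f^{\otimes m}$, pointwise and for every $f\in\Theta$. After a failure we sample the remainder by a slow exact method. Failures will be so rare that only finitely many ever occur.

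Throughout, $C$ and $\gamma$ are positive constants that may change between occurrences, and $|\cdot|$ is the maximum norm of a vector.

### 3.1. The Poisson estimator for a probability distribution

Let $U_i$, $i\in\mathcal I$, be finitely many independent Poisson counts with unknown means $b\lambda_i$. Let $A$ be a real matrix with rows indexed by a finite set $\mathcal L$ and with columns $a_i$. We want independent Poisson counts with mean vector $bA\lambda$, although $A$ has negative entries. Denote their joint probability function by $\mathrm{Poi}(k;bA\lambda)$.

Their generating function is $\exp\{bA\lambda\cdot(z-1)\}$. The Poisson estimator of this exponential (Wagner, 1987; Fearnhead *et al.*, 2010, Section 3.2) is the polynomial

$$G_U(z)=\prod_i\{1+a_i\cdot(z-1)\}^{U_i}=\sum_k K(k\mid U)\,z^k . \tag{3}$$

Comparing coefficients gives $E\{K(k\mid U)\}=\mathrm{Poi}(k;bA\lambda)$, and setting $z=1$ gives $\sum_kK(k\mid U)=1$. So $K$ solves the problem, except that it can be negative. (Signed kernels are also the starting point of the reductions of Lou *et al.* (2024).) Its sign is governed by the matrix

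$$H(A,\lambda)=\operatorname{diag}(A\lambda)-A\operatorname{diag}(\lambda)A^{\mathrm T}.$$

Given a centre $\mu^*$ and $\eta>0$, put $\mathcal K=\{k:|k/b-\mu^*|\le2\eta\}$. Write $K_+$ for the positive part of $K$, and define the subprobability

$$\bar K(k\mid U)=\frac{1_{\mathcal K}(k)\,K_+(k\mid U)}{\max\{1,\sum_{k'\in\mathcal K}K_+(k'\mid U)\}} .$$

**Proposition 1.** Let $\Lambda\subset(0,\infty)^{\mathcal I}$ be compact, with $H(A,\lambda)$ positive definite on $\Lambda$. There are $\eta,\gamma,b_0>0$ such that, whenever $b\ge b_0$, $\lambda\in\Lambda$ and $|A\lambda-\mu^*|\le\eta$,

$$E\{\bar K(k\mid U)\}\le(1+e^{-\gamma b})\,\mathrm{Poi}(k;bA\lambda)\quad\text{for all }k,\qquad E\sum_k\bar K(k\mid U)\ge1-e^{-\gamma b}.$$

The proof is in Appendix A.

### 3.2. Cells and labels

We apply proposition 1 separately in small cubes, called cells. Divide a cell into $M^d$ equal subcells, and put $R=(r+1)^d$. On each subcell take the $R$ tensor product Bernstein polynomials of degree $r$ in each coordinate, extended by 0. Call these functions $B_\ell$, and call $\ell\in\mathcal L$ a *label*. The $B_\ell$ are non-negative and sum to 1 on the cell, and each has integral $1/R$ times the volume of a subcell.

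For a vector $u$ indexed by the subcells, let $p_u$ be the polynomial on the whole cell, of degree at most $r$ in each coordinate, whose subcell averages are closest to $u$ in Euclidean norm. Write $p_u=\sum_\ell(Qu)_\ell B_\ell$.

**Lemma 1.** Let $\theta>1$. For $M$ sufficiently large, $p_u$ is unique and $Q$ is linear, with $Q1=1$ and $QQ^{\mathrm T}\preceq\theta RI$.

The proof is in Appendix B. Now fix a reference density $g\in\Theta$ and a number $t>c_0(g)$. Choose $\rho>0$ and $\theta>1$ with

$$\rho Z_g\,t>1,\qquad \rho\theta Z_g\,c_0(g)<1. \tag{4}$$

Take $M$ from lemma 1. Let $\mathcal I$ consist of the pairs $(\sigma,w)$, where $\sigma$ is a subcell and $w\in\mathcal W$, and set

$$A_{\ell,(\sigma,w)}=\rho\,w\,Q_{\ell\sigma}/R .$$

For the vector $\lambda(x)$ with entries $\lambda_{\sigma,w}(x)=g(x,w)$ we obtain

$$H\{A,\lambda(x)\}=\frac{\rho q_g(x)}{R}I-\frac{\rho^2v_g(x)}{R^2}QQ^{\mathrm T}\succeq\frac{\rho}{R}\{q_g(x)-\rho\theta v_g(x)\}I .$$

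This is positive definite by (4). Hence proposition 1 applies on some compact neighbourhood $\Lambda$ of $\{\lambda(x):x\in[0,1]^d\}$. This calculation is the source of the constant $c_0$.

### 3.3. The block algorithm

Let $\varepsilon>0$ and $t=c(g)+\varepsilon$. For a block of size $m$ put

$$T=\max\{tm,\ m^{d/s}\log^a m\},\qquad n=\lceil T+T^{2/3}\rceil,\qquad \delta=(\log m)^{-5},$$

$$h=1/\lfloor(T/\log^2m)^{1/d}\rfloor,\qquad b=T(h/M)^d .$$

Partition $[0,1]^d$ into cells of side $h$. In a given cell, let $\lambda^f_{\sigma,w}$ be the average of $f(\cdot,w)$ over the subcell $\sigma$. The algorithm also uses a tolerance $\tau>0$.

*Step 1*: read $n$ particles and draw $n'\sim\text{Poisson}(T)$. Fail if $n'>n$. Otherwise, in each cell, let $U_{\sigma,w}$ count those of the first $n'$ particles that lie in $\sigma$ and have weight $w$.

*Step 2*: in each cell draw label counts from $\bar K(\cdot\mid U)$ with centre $\mu^*=A\lambda^g$, failing with the missing probability. Pool the labels of all cells, and fail if there are fewer than $m$. Draw $m$ of them without replacement. Replace each by an independent point with density proportional to its $B_\ell$, to obtain $y=(y_1,\ldots,y_m)$.

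*Step 3*: fail unless, for all $f'\in\Theta$,

$$\frac1n\sum_{i=1}^n\log\frac{g(\xi_i)}{f'(\xi_i)}\ge\mathrm{KL}(g,f')-\tau,\qquad \frac1m\sum_{i=1}^m\log\frac{\pi_g(y_i)}{\pi_{f'}(y_i)}\le\mathrm{KL}(\pi_g,\pi_{f'})+\tau . \tag{5}$$

*Step 4*: return $y$ with probability $e^{-2\delta}$, and fail otherwise.

*Step 5*: after any failure, use fresh particles to return a draw from the density proportional to $\pi_f^{\otimes m}-e^{-2\delta}\varphi_f$. Here $\varphi_f$ is the subprobability density of $y$ on the event that steps 1–3 succeed.

Step 5 is made possible by the following lemma. Its proof, in Appendix B, is the argument of Keane and O'Brien (1994) transferred to $\Theta$.

**Lemma 2.** Let $\beta(f,y)$ take values in a compact subset of $(0,1)$. Suppose that it is measurable in $y$, and Lipschitz in $f\in\Theta$ uniformly in $y$. Then there is an algorithm which, given $y$, reads finitely many particles and tosses a coin with success probability $\beta(f,y)$.

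**Proposition 2.** For every $g\in\Theta$ and $\varepsilon>0$ there are $\tau,\zeta,m_0>0$ such that the following holds for $m\ge m_0$. For every $f\in\Theta$, the algorithm terminates almost surely and returns a draw from $\pi_f^{\otimes m}$. If $\|f-g\|\le\zeta$, it reaches step 5 with probability at most $(\log m)^{-4}$.

The proof is in Appendix C. A poor choice of $g$ therefore increases the cost but causes no bias. In Appendix D we choose $g$ from a small pilot sample and join the blocks to prove theorem 1. Theorems 2 and 3 are proved in Appendices E and F.

## 4. Illustration of the results

Take $\mathcal W=\{-1,1\}$. Let $\omega(x)$ be the probability of a negative weight at $x$, and let $\bar\omega$ be the overall probability.

### 4.1. Example 1: effective sample size

It is usual to charge a factor $(1-2\bar\omega)^{-2}$ for negative weights; see equation (1.2) of Andersen and Maier (2021). Definition (1) gives

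$$c_0(f)=\frac{1}{(1-2\bar\omega)\{1-2\max_x\omega(x)\}} .$$

Suppose that $s>d/2$ and $f$ is interior. If $\omega$ is constant, theorem 3 gives the usual factor an operational meaning: $n$ signed particles can be converted into about $(1-2\bar\omega)^2n$ nearly independent draws, and no more. Otherwise the worst location decides. For $\bar\omega=0.1$ and $\max\omega=0.45$ the cost is 12.5 particles per draw, whereas the usual factor is about 1.56.

### 4.2. Example 2: the price of exactness

Let $f(x,\pm1)=(1\pm\mu)/2$, with $0<\mu<1$, be interior. Then $c_0(f)=\mu^{-2}$. Take a smooth $\psi$ with $\int\psi=0$ and $\int\psi^3<0$, and let $g(x,w)=f(x,w)\{1+\epsilon w\psi(x)\}$. Then $\pi_g=1+\epsilon\psi/\mu$, and expanding the logarithms gives

$$\frac{\mathrm{KL}(\pi_f,\pi_g)}{\mathrm{KL}(f,g)}=\frac1{\mu^2}\left\{1-\frac{2\epsilon}3\Big(\frac1\mu-\mu\Big)\frac{\int\psi^3}{\int\psi^2}+O(\epsilon^2)\right\}.$$

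So $c(f)>c_0(f)$: exactness costs strictly more, however large $s$ is. At low smoothness the gap is polynomial. For Lipschitz densities in three dimensions, exact sampling costs about $m^3$ particles and approximate sampling about $m^{3/2}$.

## 5. Discussion

The results measure the value of the replication on which Wald random-weight importance sampling rests. With bounded replicable weights whose mean has a known positive lower bound, exact sampling has finite expected cost per draw and needs no smoothness. With one signed weight per particle, the expected cost is infinite at every interior point, and a linear rate requires $s>d$.

We have counted particles and not arithmetic. Steps 3 and 5 serve an existence proof, and we do not claim that they are practical. The lower bounds use the fact that the marginal density of the positions is unknown, and the exponents may differ if it is known. We have not treated unbounded weights, targets that vanish, or the dependent particles that arise after resampling in a filter. The logarithmic factors, the moment of order exactly $s/(2s+d)$, and linear approximate sampling at $s=d/2$ also remain open.

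## Appendix A: Proof of proposition 1

For real $\nu$ and complex $z$, expanding the squares gives

$$\sum_i\nu_i\{|1+a_i\cdot(z-1)|^2-1\}=\sum_\ell(A\nu)_\ell(|z_\ell|^2-1)-(z-1)^*H(A,\nu)(z-1). \tag{6}$$

Write $\mu=A\lambda$ and $J=|\mathcal L|$. Since $H$ is positive definite, $\mu$ ranges over a compact subset of $(0,\infty)^J$. All constants below are uniform in $\lambda\in\Lambda$.

*Second moments.* Use $E(x^{U_i})=\exp\{b\lambda_i(x-1)\}$ and identity (6) to obtain

$$E|G_U(z)|^2\le\exp\Big\{b\sum_\ell\mu_\ell(|z_\ell|^2-1)\Big\}.$$

By Parseval's identity, $K(k\mid U)^2\prod_\ell|z_\ell|^{2k_\ell}$ is at most the average of $|G_U|^2$ over the torus with radii $|z_\ell|$. Take $|z_\ell|^2=k_\ell/(b\mu_\ell)$, as a limit if $k_\ell=0$. Then

$$E\{K(k\mid U)^2\}\le e^{-I(k)}\le1,\qquad I(k)=\sum_\ell\Big\{k_\ell\log\frac{k_\ell}{b\mu_\ell}-k_\ell+b\mu_\ell\Big\}. \tag{7}$$

*Positivity.* We claim that there is $\eta_0>0$ such that, for large $b$,

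$$K(k\mid U)>0\quad\text{if }|U/b-\lambda|\le\eta_0\text{ and }|k/b-\mu|\le\eta_0 . \tag{8}$$

Put $\nu=U/b$. For small $x\in\mathbb R^J$ let $d_i=1+a_i\cdot(e^x-1)>0$, and let $\tilde A$ have entries $\tilde A_{\ell i}=A_{\ell i}e^{x_\ell}/d_i$. Exponentials and products of vectors are taken coordinatewise. Then

$$1+a_i\cdot(e^xz-1)=d_i\{1+\tilde a_i\cdot(z-1)\}.$$

Hence $K(k\mid U)$ is a positive multiple of the coefficient $\tilde K(k\mid U)$ of the polynomial $\tilde G_U$ built from $\tilde A$ as in (3).

The Jacobian of $x\mapsto\tilde A\nu$ at $x=0$ is $H(A,\nu)$. By the implicit function theorem and compactness, for small $\eta_0$ we can choose $x$ so that $\tilde A\nu=k/b$, the matrix $\tilde A$ is uniformly bounded, and $\tilde H=H(\tilde A,\nu)\succeq\gamma I$. Now

$$\tilde K(k\mid U)=(2\pi)^{-J}\int_{[-\pi,\pi]^J}\tilde G_U(e^{\mathrm i\phi})\,e^{-\mathrm ik\cdot\phi}\,\mathrm d\phi .$$

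The inequality $u\le e^{u-1}$, together with (6) for $\tilde A$, bounds the modulus of the integrand by $\exp(-\gamma b|\phi|^2)$ on the whole domain. Near 0 the integrand is $\exp\{-b\phi^{\mathrm T}\tilde H\phi/2+O(b|\phi|^3)\}$, because the linear terms cancel. Rescaling $\phi$ by $\sqrt b$ gives, uniformly,

$$(2\pi b)^{J/2}\tilde K(k\mid U)=(\det\tilde H)^{-1/2}+o(1).$$

This proves (8).

*The upper bound.* Take $\eta\le\eta_0/3$ and $k\in\mathcal K$, so that $|k/b-\mu|\le3\eta$. By (7), (8) and the Cauchy–Schwarz inequality, the negative part of $K(k\mid U)$ has mean at most

$$P(|U/b-\lambda|>\eta_0)^{1/2}\le Ce^{-\gamma_0b},$$

where $\gamma_0$ does not depend on $\eta$. For small $\eta$, Stirling's formula gives

$$\mathrm{Poi}(k;b\mu)\ge\gamma b^{-J/2}e^{-I(k)}\ge\gamma b^{-J/2}e^{-C\eta^2b}.$$

Choose $\eta$ with $C\eta^2<\gamma_0/2$. The first assertion follows from $\bar K\le K_+$ and $E(K)=\mathrm{Poi}(k;b\mu)$.

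*The total mass.* Since $\sum_kK=1$,

$$\sum_k\bar K=\min\Big(1,\sum_{k\in\mathcal K}K_+\Big)\ge1-\sum_{k\notin\mathcal K}|K| .$$

For $k\notin\mathcal K$ we have $|k-b\mu|>\eta b$, and convexity of $I$ gives $I(k)\ge\gamma|k-b\mu|$. By (7) the last sum has mean at most $\sum_{k\notin\mathcal K}e^{-I(k)/2}$, which is exponentially small in $b$. ∎

## Appendix B: Proofs of lemmas 1 and 2

*Lemma 1.* By scaling, take the cell to be the unit cube. Let $p$ be a polynomial of the stated degree with $\int p^2=1$. All norms on this finite dimensional space are equivalent. Therefore the average of $p$ on a subcell, and its $R$ Bernstein coefficients there, are all within $O(1/M)$ of its value at the centre of the subcell. It follows that, uniformly in $p$,

$$M^{-d}\sum(\text{averages})^2\to1,\qquad M^{-d}R^{-1}\sum(\text{coefficients})^2\to1 .$$

For large $M$ the averaging map is thus injective, and the squared coefficients sum to at most $\theta R$ times the sum of the squared averages. The averages of $p_u$ are an orthogonal projection of $u$, so $Q$ is linear with squared Euclidean operator norm at most $\theta R$. Finally $p_1=1$, so $Q1=1$. ∎

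*An estimator.* For each $\zeta>0$ there is an estimator $\hat f$, based on $j$ particles and with values in a finite subset of $\Theta$, such that

$$\sup_{f\in\Theta}P_f(\|\hat f-f\|>\zeta)\le C_\zeta\exp(-j/C_\zeta). \tag{9}$$

To construct it, form a histogram with fixed small bins and take the nearest point of a fine finite net of $\Theta$. Equicontinuity of $\Theta$ and Hoeffding's inequality give (9).

*Lemma 2.* Let $\beta_1=\beta$, with values in $[\eta,1-\eta]$, where $0<\eta\le1/6$. Suppose that $\beta_j$ has values in this interval and is Lipschitz in $f$ uniformly in $y$. By (9), some fixed sample size gives

$$|\beta_j(\hat f,y)-\beta_j(f,y)|<1/8$$

with probability at least $1-\eta$, for all $f$ and $y$. Let $p_j(f,y)$ be the probability that $\beta_j(\hat f,y)\ge1/2$. It is uniformly Lipschitz in $f$, since the sample size is fixed. Put $\beta_{j+1}=(4\beta_j-p_j)/3$.

- If $\beta_j\le3/8$, then $p_j\le\eta$ and $\beta_{j+1}\in[\eta,1/2]$.
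- If $\beta_j\ge5/8$, then $p_j\ge1-\eta$ and $\beta_{j+1}\in[1/2,1-\eta]$.
- Otherwise $\beta_{j+1}\in[1/6,5/6]$.

So the induction continues, and $\beta=\sum_{j\ge1}\frac14(\frac34)^{j-1}p_j$. Draw $j$ from this geometric distribution and report whether $\beta_j(\hat f,y)\ge1/2$. ∎

## Appendix C: Proof of proposition 2

Given the $n$ particles, $y$ has a subprobability density bounded by $\{R(M/h)^d\}^m$. We define all output densities as expectations of such conditional densities. In particular $\varphi_f(y)$ is defined for every $y$, and it is Lipschitz in $f$ uniformly in $y$. The event (5) is measurable, because it can be checked on a countable dense subset of $\Theta$.

*Steps 1 and 2 near $g$.* Choose $\zeta_1>0$ so small that, for $\|f-g\|\le\zeta_1$ and large $m$, every cell has $\lambda^f\in\Lambda$ and $|A\lambda^f-A\lambda^g|\le\eta$.

Ignore for the moment the restriction $n'\le n$, which can only lower the output density. The counts $U$ are then independent Poisson variables with means $b\lambda^f$. By proposition 1, the joint probability function of all label counts is at most $(1+e^{-\gamma b})^{h^{-d}}$ times that of independent Poisson counts with means $bA\lambda^f$. This factor is $1+O(1/m)$, because $b\ge M^{-d}\log^2m$ and $h^{-d}\le T$.

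On each cell let $q_f^h=p_u$, where $u$ is the vector of subcell averages of $q_f$. The definition of $A$ gives

$$\sum_\ell b(A\lambda^f)_\ell\frac{B_\ell}{\int B_\ell}=\rho T\,q_f^h .$$

The map $q_f\mapsto q_f^h$ is linear, is bounded in supremum norm uniformly in $h$, and reproduces polynomials of degree $r$. Taylor's theorem therefore gives $\|q_f^h-q_f\|\le Ch^s$.

Given the total of independent Poisson counts, labels drawn without replacement are independent, with probabilities proportional to the means. With $\pi_f^h=q_f^h/\int q_f^h$, the density of $y$ after step 2 is thus at most

$$\{1+O(1/m)\}\prod_{i=1}^m\pi_f^h(y_i),\qquad\text{where }\ \|\pi_f^h/\pi_f-1\|\le Ch^s. \tag{10}$$

By (4), after reducing $\zeta_1$, the total of the Poisson means is $\rho T\int q_f^h\ge(1+\gamma)m$. Apply Chebyshev's inequality to $n'$ and to this Poisson total, and apply proposition 1 in each cell. This shows that steps 1 and 2 fail with probability $O(m^{-1/3})$, uniformly for $\|f-g\|\le\zeta_1$. So far we have used only that $t>c_0(g)$, that $T\ge tm$, and that $T$ grows at most polynomially in $m$.

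Our choice of $T$ gives $mh^s=O\{(\log m)^{-6}\}=o(\delta)$. Hence, for large $m$ and $\|f-g\|\le\zeta_1$,

$$\varphi_f\le e^{\delta}\pi_f^{\otimes m}. \tag{11}$$

The same bound holds before step 3.

*Densities far from $g$.* By compactness there is $\Delta>0$ such that $\mathrm{KL}(g,f)\ge\Delta$ whenever $f\in\Theta$ and $\|f-g\|\ge\zeta_1$. Put $\tau=\varepsilon\Delta/(t+1)$, and consider such an $f$. Changing measure from $g$ to $f$ on the first event in (5) gives

$$\varphi_f(y)\le\exp[-n\{\mathrm{KL}(g,f)-\tau\}]\,\varphi_g(y).$$

Inequality (11) holds for $g$, and $\varphi_g(y)=0$ unless $y$ satisfies the second condition in (5). Since $\mathrm{KL}(\pi_g,\pi_f)\le c(g)\,\mathrm{KL}(g,f)$, we obtain

$$\varphi_g(y)\le e^\delta\exp[m\{c(g)\,\mathrm{KL}(g,f)+\tau\}]\,\pi_f^{\otimes m}(y).$$

As $m\le n/t$, the two exponents in square brackets sum to at most

$$-(n/t)\{\varepsilon\,\mathrm{KL}(g,f)-(t+1)\tau\}\le0 .$$

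Thus (11) holds for every $f\in\Theta$.

*Exactness.* By (11), the remainder $\pi_f^{\otimes m}-e^{-2\delta}\varphi_f$ lies between $(1-e^{-\delta})\pi_f^{\otimes m}$ and $\pi_f^{\otimes m}$. After division by a large constant it satisfies the conditions of lemma 2. Rejection sampling from the uniform distribution, with these coins, carries out step 5. The probability of reaching step 5 equals the integral of the remainder, so the final output has density $\pi_f^{\otimes m}$.

*Probability of failure.* Choose $\zeta\le\zeta_1$ so small that, if $\|f-g\|\le\zeta$, the means of $\log(g/f')$ under $f$ and of $\log(\pi_g/\pi_{f'})$ under $\pi_f$ are within $\tau/2$ of the divergences in (5), for all $f'\in\Theta$. Both families of functions are compact in supremum norm. Apply Hoeffding's inequality on finite nets, using for $y$ the bound (11) before step 3. This shows that step 3 fails with probability at most $Ce^{-\gamma m}$. Step 4 fails with probability at most $2\delta$. The total is at most $(\log m)^{-4}$ for large $m$. ∎

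## Appendix D: Proof of theorem 1

### D.1. Upper bounds

The function $c$ is lower semicontinuous, because $c_0$ is continuous and each ratio in (1) is continuous in $f$ away from $g$.

For each integer $i\ge1$ apply proposition 2 with $\varepsilon=1/i$. Around each $g\in\Theta$ take an open ball, of radius at most its $\zeta$, on which $c\ge c(g)-1/i$. Extract a finite cover of $\Theta$. There is $\zeta^{(i)}>0$ such that every closed ball in $\Theta$ of radius $\zeta^{(i)}$ lies in one member of the cover.

Use blocks of size $m_j=\lceil\exp\sqrt j\rceil$, for $j\ge j_0$. Before block $j$, compute $\hat f$ from $j$ fresh particles. Let $g$ be the centre of a member of cover $i(j)$ that contains the ball of radius $\zeta^{(i(j))}$ around $\hat f$.

For $s>d$, choose $j_0$ large and let $i=i(j)\to\infty$ so slowly that:

- $m_j$ exceeds the values $m_0$ of all centres of cover $i$;
- $n\le\{c(g)+2/i\}m_j$ for all these centres;
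- the bound (9), with $\zeta=\zeta^{(i)}$, is at most $j^{-2}$.

Given the past, each block has law $\pi_f^{\otimes m_j}$, so the sampler is exact. The probability that the pilot for block $j$ misses, or that the block reaches step 5, is at most $2j^{-2}$. Almost surely this happens finitely often, and at finite total cost. Every other block reads at most $j+\{c(f)+3/i(j)\}m_j$ particles. Since $j=o(m_j)$ and $m_j=o(\sum_{l<j}m_l)$, part (a) follows.

For $s\le d$ keep $i=1$ and drop the second condition. All but finitely many blocks then read $O(m_j^{d/s}\log^am_j)$ particles. Part (b) follows from $\sum m_j^{d/s}\le(\sum m_j)^{d/s}$.

### D.2. The lower bound on the constant

Let $f$ be interior, and let $g\in\Theta$ have $\pi_g\ne\pi_f$. Put

$$R_n=\prod_{i\le n}\frac{g(\xi_i)}{f(\xi_i)},\qquad S_m=\prod_{i\le m}\frac{\pi_g(Y_i)}{\pi_f(Y_i)} .$$

A change of measure at $N_m$ and exactness under $g$ give $E_f(R_{N_m}/S_m)=E_g(1/S_m)=1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $R_{N_m}\le m^2S_m$ for all large $m$.

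The strong law gives $\log S_m\sim-m\,\mathrm{KL}(\pi_f,\pi_g)$. This forces $N_m\to\infty$, and so $\log R_{N_m}\sim-N_m\,\mathrm{KL}(f,g)$. Hence $\liminf N_m/m$ is at least the ratio in (1). A sequence of choices of $g$ gives the supremum.

It remains to show that the supremum is at least $c_0(f)$. Let $\psi\neq0$ be smooth and supported near a maximizer of $v_f/q_f$, with $\int q_f\psi=0$. Then $f_\epsilon=f\,(1+\epsilon w\psi)$ lies in $\Theta$ for small $|\epsilon|$. The Fisher informations of $f_\epsilon$ and $\pi_{f_\epsilon}$ at $\epsilon=0$ are

$$J_{\rm in}=\int v_f\psi^2,\qquad J_{\rm out}=\int\frac{v_f^2\psi^2}{Z_fq_f}-\Big(\int\frac{v_f\psi}{Z_f}\Big)^2 . \tag{12}$$

The ratio of divergences tends to $J_{\rm out}/J_{\rm in}$ as $\epsilon\to0$. As the support of $\psi$ shrinks, the last term in (12) is $o(J_{\rm in})$ by the Cauchy–Schwarz inequality. Hence $J_{\rm out}/J_{\rm in}\to c_0(f)$.

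### D.3. Proof of inequality (2)

Partition $[0,1]^d$ into cubes $D$ of side $h$, where $1/h$ is now an arbitrary positive integer. Let $\psi_D$ be translates and dilates of one smooth function with values in $[0,1]$, equal to 1 on $D$ and to 0 outside the concentric cube of side $2h$. For a set $\mathcal S$ of cubes define

$$u_{\mathcal S}=\alpha h^s\sum_{D\in\mathcal S}\psi_D,\qquad G_{\mathcal S}=\int_{[0,1]^d}u_{\mathcal S},\qquad f_{\mathcal S}=\frac{f+u_{\mathcal S}1\{w=w_-\}}{1+G_{\mathcal S}} . \tag{13}$$

The supports have bounded overlap, so $\|u_{\mathcal S}\|_s\le C\alpha$. Since $f$ is interior, we can fix $\alpha>0$ such that $f_{\mathcal S}\in\Theta$ and $|w_-|G_{\mathcal S}\le Z_f/2$ for all $h$ and $\mathcal S$. We have $G_{\mathcal S}\le C|\mathcal S|h^{s+d}$. On the cubes of $\mathcal S$,

$$\frac{\pi_{f_{\mathcal S}}}{\pi_f}=\frac{1-|w_-|u_{\mathcal S}/q_f}{1-|w_-|G_{\mathcal S}/Z_f}\le\exp(-\gamma_1h^s+CG_{\mathcal S}). \tag{14}$$

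Let $\mathcal E_{\mathcal S}$ be the event that $\mathcal S$ is the set of cubes occupied by $Y_1,\ldots,Y_m$. We need only consider $|\mathcal S|\le m$. The event $\mathcal E_{\mathcal S}\cap\{N_m\le n\}$ is decided by the first $n$ particles and the auxiliary randomness, and $f\le(1+G_{\mathcal S})f_{\mathcal S}$. Using exactness under both $f_{\mathcal S}$ and $f$, and then $m\le n$, we obtain

$$P_f(\mathcal E_{\mathcal S},\,N_m\le n)\le e^{nG_{\mathcal S}}P_{f_{\mathcal S}}(\mathcal E_{\mathcal S})\le\exp\{-mh^s(\gamma_1-C_1nh^d)\}\,P_f(\mathcal E_{\mathcal S}).$$

Take $1/h=\lceil(2C_1n/\gamma_1)^{1/d}\rceil$ and sum over $\mathcal S$. ∎

## Appendix E: Proof of theorem 2

### E.1. Lower bound

It suffices to treat $s/(2s+d)<p\le1/2$. Use (13) with $\mathcal S=\{D\}$. Let $R_n^D$ be the likelihood ratio of $f_{\{D\}}$ to $f$ for $n$ particles, and let $D(Y_1)$ be the cube that contains $Y_1$. By exactness and (14), for small $h$,

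$$E_f\big(1-R_{N_1}^{D(Y_1)}\big)=1-\sum_D\pi_{f_{\{D\}}}(D)\ge\gamma h^s . \tag{15}$$

Each factor of $R_n^D$ has the form $(1+V)/\{1+E(V)\}$, where $V\ge0$ and $E(V^2)\le\sigma^2:=Ch^{2s+d}$. For $\theta\ge1$ we have $(1+V)^{-\theta}\le1-\theta V+\theta^2V^2$. Hence the submartingale $(R_n^D)^{-\theta}$ has mean at most $\exp(n\theta^2\sigma^2)$.

For $n_0\le\sigma^{-2}$ take $\theta=(n_0\sigma^2)^{-1/2}$. Doob's inequality gives

$$P_f\Big[\min_{n\le n_0}\log R_n^D\le-x(n_0\sigma^2)^{1/2}\Big]\le e^{1-x}.$$

Set $x=(d+s+1)\log(1/h)$. Take a union over all $D$ and over all powers of 2 that satisfy $n_0\le\sigma^{-2}$. Outside an event of probability $o(h^s)$ we then have, for all $n$ and $D$,

$$1-R_n^D\le\min\{1,\ x(2n\sigma^2)^{1/2}\}\le x^{2p}(2n\sigma^2)^p .$$

Inequality (15) now gives

$$\gamma h^s\le o(h^s)+Cx^{2p}h^{p(2s+d)}E_f(N_1^p).$$

Letting $h\to0$ shows that $E_f(N_1^p)=\infty$.

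### E.2. Upper bound

We use two results about independent coins with unknown success probability $\beta$.

(i) Let $F$ be real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$. Then an $F(\beta)$-coin can be simulated with an expected number of tosses that is bounded on that interval (Nacu and Peres, 2005, theorem 2 and proposition 21).

(ii) If $B>1$ is known and $B\beta\le1/2$, then a $B\beta$-coin can be simulated with $O(B)$ tosses on average (Huber, 2016).

*Estimating a small mean.* Suppose that independent signs have mean $\mu$, with $|\mu|\le\epsilon$ for a known $\epsilon$. We construct an unbiased estimator of $\mu$ that is bounded by $C\epsilon$ and uses $O(1+\epsilon^{-2})$ signs on average. If $\epsilon>1/8$, one sign suffices.

Otherwise let $k=\lfloor1/(8\epsilon)\rfloor$, and add signs until the sum reaches $\pm k$. This takes $O(k^2)$ steps on average. The sign of the final sum has mean $\nu=\tanh(k\operatorname{artanh}\mu)$, and $|\nu|\le1/4$. By result (i) we can therefore produce signs of mean $2\nu$ at expected cost $O(k^2)$. Now

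$$k\mu=k\tanh(k^{-1}\operatorname{artanh}\nu)=\sum_ic_i\nu^i .$$

This function of $\nu$ is analytic and bounded on the complex disc of radius $3/4$, uniformly in $k$. So $|c_i|\le C(4/3)^i$. Draw $i\ge0$ with probability $P_i=\frac13(\frac23)^i$, and multiply $c_i2^{-i}/(kP_i)$ by $i$ independent signs of mean $2\nu$. This is the required estimator.

*Estimating the density.* Fix $y$, and let $D_j$ be the dyadic cube of side $2^{-j}$ that contains it. Let $q_j$ be the value at $y$ of the $L^2(D_j)$-projection of $q_f$ on polynomials of degree $r$. Then $|q_j-q_f(y)|\le C2^{-js}$. Also $q_j=E\{Wk_j(X)\}$ for a known kernel $k_j$, supported in $D_j$ and bounded by $C2^{jd}$.

The probability $P(X\in D_j)$ lies between two positive multiples of $2^{-jd}$. We can therefore write $q_{j+1}-q_j=C_2\beta_j\mu_j$, with known constants $C_2$ and $C_3$, where:

- $\beta_j=2^{jd}P(X\in D_j)/C_3\le1/2$;
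- $\mu_j$ is the conditional mean, given $X\in D_j$, of a known function of $(X,W)$ with values in $[-1,1]$, and $|\mu_j|\le C2^{-js}$.

By result (ii), or by thinning if $2^{jd}\le C_3$, a $\beta_j$-coin costs $O(2^{jd})$ particles on average. So does a sign of mean $\mu_j$, obtained by waiting for a particle in $D_j$. Multiplying independent estimators of the two factors gives an unbiased estimator of $q_{j+1}-q_j$. It is bounded by $C2^{-js}$ and has mean cost $O(2^{j(2s+d)})$.

As in Rhee and Glynn (2015), select one level at random. Choose $j\ge0$ with probability proportional to $2^{-js}$, divide the estimator by this probability, and add $Wk_0(X)$ for a fresh particle. The result is unbiased for $q_f(y)$ and is bounded in modulus by a constant $C_4$, which we take to exceed $2\sup_\Theta\|q_f\|$. By Jensen's inequality the $p$th moment of its cost is at most

$$C\sum_j2^{-js}\,2^{jp(2s+d)},$$

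which is finite for $p<s/(2s+d)$.

*Drawing the point.* The estimator yields a coin of probability $\{1+q_f(y)/C_4\}/2$. Since $q_f\ge\kappa$, result (i) converts such coins into one of probability $q_f(y)/C_4$. Use it for rejection sampling from the uniform distribution. The expected number of calls to the estimator is bounded uniformly over $\Theta$. Subadditivity of $x\mapsto x^p$ and Wald's identity then bound $E_f(N_1^p)$. Independent repetitions give an exact sampler. ∎

## Appendix F: Proof of theorem 3

*Parts (a) and (b).* Run only steps 1 and 2, with $t=c_0(g)+\varepsilon$ and $T=\max\{tm,\ m^{d/(2s)}\log^am\}$. Return arbitrary points after a failure.

For $\|f-g\|\le\zeta_1$, the failure probability tends to 0 and (10) holds. The output is therefore within $o(1)$ of $(\pi_f^h)^{\otimes m}$ in total variation. Moreover $m\,\mathrm{KL}(\pi_f^h,\pi_f)\le Cmh^{2s}\to0$, so by Pinsker's inequality it is within $o(1)$ of $\pi_f^{\otimes m}$. Both statements are uniform over these $f$.

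Select $g$ as in Appendix D.1, with $c_0$ in place of $c$ and a pilot of $\lceil\sqrt m\rceil$ particles. For part (a) let $i\to\infty$ slowly with $m$. For part (b) keep $i=1$.

*Part (c).* Take the family $f_\epsilon$ of Appendix D.2 with $\epsilon=m^{-1/2}$. By local asymptotic normality (van der Vaart, 1998, theorem 7.2), the laws of $\lfloor tm\rfloor$ particles under $f$ and under $f_\epsilon$ are contiguous. Their total variation distance tends to $2\Phi\{(tJ_{\rm in})^{1/2}/2\}-1$, where $\Phi$ is the standard normal distribution function. Likewise the distance between $\pi_f^{\otimes m}$ and $\pi_{f_\epsilon}^{\otimes m}$ tends to $2\Phi(J_{\rm out}^{1/2}/2)-1$.

By contiguity, $N_m\le tm$ with probability tending to 1 under both laws. On that event the output is a randomized function of the first $\lfloor tm\rfloor$ particles, and randomization cannot increase total variation distance. Hence $J_{\rm out}\le tJ_{\rm in}$. Shrinking the support of $\psi$ gives $t\ge c_0(f)$.

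*Part (d).* Fix an interior $f$ and a large constant $\Gamma$, and put $1/h=\lfloor(m/\Gamma)^{1/(2s)}\rfloor$. Then $mh^{2s}\to\Gamma$ and $mh^d\to0$. Suppose that $N_m\le n=\lfloor\gamma_2m^{d/(2s)}\rfloor$ for infinitely many $m$. Then $nh^d\to\gamma_2\Gamma^{d/(2s)}$.

In (13), let $\mathcal C$ consist of every second cube in each coordinate direction, so that the corresponding bumps do not overlap. Let $\mathcal S$ be a uniformly random subset of $\mathcal C$. For an output $y$ define

$$F=\sum_{D\in\mathcal C\text{ occupied by }y}\big(1\{D\in\mathcal S\}-\tfrac12\big).$$

First let $y$ have the ideal law $\pi_{f_{\mathcal S}}^{\otimes m}$. For $D\in\mathcal C$,

$$\pi_{f_{\mathcal S}}(D)=\frac{\int_Dq_f-|w_-|\alpha h^{s+d}1\{D\in\mathcal S\}}{Z_f-|w_-|G_{\mathcal S}} .$$

For small $h$, adding $D$ to $\mathcal S$ lowers this probability by at least $\gamma h^{s+d}$. Since $mh^d\to0$, it lowers the probability that $D$ is occupied by at least $\gamma mh^{s+d}$. Summing over $\mathcal C$ gives $E(F)\le-\gamma_3mh^s$, where $\gamma_3$ does not depend on $\Gamma$ or $\gamma_2$.

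Changing one $y_i$ changes $F$ by at most 1. Changing the membership of one cube changes $E(F\mid\mathcal S)$ by $O(mh^d)$. The Efron–Stein inequality therefore gives, for large $m$,

$$\operatorname{var}(F)\le m+Ch^{-d}(mh^d)^2\le2m .$$

Now let $y$ come from the sampler. Generate its input from a Poisson process with intensity $2n(f+u_{\mathcal S}1\{w=w_-\})$, taking the points in random order. With probability tending to 1 there are at least $n$ points. If there are not, return an arbitrary output.

Given the process and $y$, the events $\{D\in\mathcal S\}$ are independent. Each has odds at least $\exp(-2nG_{\{D\}})\ge1-Cnh^{s+d}$, because including $D$ only increases the intensity. At most $m$ cubes are occupied. So, conditionally, $F$ has mean at least $-Cmnh^{s+d}$ and variance at most $m/4$.

Choose $\Gamma$ large. Then choose $\gamma_2$ so small that $Cnh^d\le\gamma_3/3$ for large $m$. Since $mh^s\sim(\Gamma m)^{1/2}$, Chebyshev's inequality shows that the event $\{F\le-2\gamma_3mh^s/3\}$ has probability at least $3/4$ under the ideal law, and at most $1/4+o(1)$ under the sampler. This contradicts uniform convergence in total variation. ∎
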